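# Online Pareto Sets for Matching and Submodular Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Items arrive in adversarial order, each is allocated on arrival, and the outcome is judged by $k$ monotone submodular objectives. A single online algorithm can guarantee only about a $1/k$ fraction of each objective, even when one offline allocation is almost optimal for all of them. Offline multi-objective optimization aims for more: a short list of solutions that approximates every achievable trade-off. We determine what such a list can achieve when its entries must be online.

A *menu* consists of $m$ randomized online algorithms, sampled before the input is seen. It is $c$-competitive if, on each input and with probability at least $1/2$, every achievable objective vector is matched within a factor $c$, in all coordinates, by the expected values of some entry. We prove that the best ratio is
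$$\Theta\big(\min\{1,\ m^{1/k}/k\}\big)$$
for all $k$ and $m$. With $(C_\epsilon k)^k$ entries, the whole Pareto frontier is covered within $\epsilon$ of the classical single-objective ratios. These are $1/2$ for submodular welfare, and $1-1/e$ for fractional weighted matching and budgeted allocation. The menu size does not depend on the number of items, the number of agents or the range of values. Finally, for fixed $k$ and $\epsilon$ and nonzero values in a known range $[1,R]$, a deterministic online algorithm maintains $O(\log^k R)$ integral allocations that form a $(1/2-\epsilon)$-approximate Pareto set.

## 1 Introduction

An advertising platform measures an allocation in several ways, such as revenue, clicks and conversions. Esfandiari, Korula and Mirrokni [9] showed how to protect two submodular objectives at once against adversarial arrivals: hand each item to one of two greedy algorithms at random. An objective that receives each item with probability $p$ obtains, in expectation, a $p/(1+p)$ fraction of its optimum. Equal shares give $1/3$ for two objectives and $1/(k+1)$ for $k$ objectives.

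This guarantee treats the objectives as if they were in complete conflict. Suppose that some allocation attains 90% of the optimal revenue together with 80% of the optimal clicks. The platform would like to compete with that allocation, and with every other trade-off that its traffic permits. Offline, this is the purpose of the approximate Pareto sets of Papadimitriou and Yannakakis [19]. One motivation given in [9] is that such offline techniques have no online counterpart.

We develop that counterpart. A Pareto set is a list, so its online version is a list of online algorithms, which we call a menu. The entries may be viewed as allocations maintained in parallel, or as settings of a tunable system that are compared on a traffic log. Equivalently, a menu of size $m$ is one algorithm that receives $\log_2 m$ bits of advice from an oracle with which it shares random bits. The entry that meets a given target is identified in hindsight, but no entry sees the future.

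**Our contributions.** We determine the trade-off between the size of a menu and its ratio.

- *A tight bound for every menu size.* For $k$ monotone submodular objectives and $m$ entries, evaluated in expectation, the optimal ratio is $\Theta(\min\{1,m^{1/k}/k\})$, with absolute constants (Theorems 2.6 and 2.7). Up to these constants, each additional bit of advice per objective doubles the ratio. The same bound holds for the single goal of maximizing the Nash welfare of the $k$ expected values.
- *Single-objective ratios for the whole frontier.* A menu of size $(C_\epsilon k)^k$ is $(1/2-\epsilon)$-competitive (Theorem 2.6). For divisible items and concave objectives with diminishing returns, the ratio is $1-1/e-\epsilon$ (Theorem 3.2). This covers weighted matching with large capacities and separate free disposal for each objective, and budgeted allocation with small bids. For fixed $\epsilon$, the advice required is $k\log_2k\pm O(k)$ bits.
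- *Small menus do not help.* Improving the ratio $1/(k+1)$ of [9] to $(1+\eta)/k$, for a fixed $\eta>0$, requires $2^{\Omega(k)}$ entries (Theorem 2.7).
- *Pareto sets without randomization.* For fixed $k$ and $\epsilon$ and nonzero values in a known range $[1,R]$, we deterministically maintain a $(1/2-\epsilon)$-approximate Pareto set of $O(\log^kR)$ integral allocations (Theorem 4.1). Items need not be small. Even offline, $\Omega(\log^{k-1}R)$ allocations can be necessary.

For one objective and one algorithm, $1/2$ is optimal in polynomial time unless $NP=RP$ [15], and $1-1/e$ is optimal for budgeted allocation [18]. Our hardness results concern the number of entries, and we do not claim that menus cannot exceed these two constants.

**Related Work.** Bi-objective online allocation with a single algorithm is studied in [1, 9, 17]. Offline, Chekuri, Vondrák and Zenklusen [7] approximate any feasible target for a constant number of monotone submodular objectives under a matroid constraint, within $1-1/e-\epsilon$. Theorem 4.1 is an online analogue for allocation problems. Parallel online solutions have been used for single-objective problems, including independent sets [13] and makespan [2].

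The closest results with side information concern $k$ agents with additive values and divisible items. Banerjee, Gkatzelis, Gorokh and Jin [4] show that online Nash welfare loses a factor $\Omega(k)$ without predictions. They reduce the loss to $O(\log k)$ given each agent's total value. Our hard instance follows the idea behind their $\Omega(k)$ bound. Cohen and Panigrahi [8] obtain ratio $1-\epsilon$ for every monotone homogeneous function of the utilities, given one real parameter per agent. Their ratio is better than ours in the additive case, and their parameters encode the scales of the target utilities. We allow submodular objectives and use a number of bits that is independent of all scales. Aleksandrov and Walsh [3] study the advice needed for exact optimality in online fair division. We credit the sources of individual techniques where we use them.

## 2 Pareto Sets for Online Submodular Welfare Maximization

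### 2.1 Model and Overview

Items $t=1,\dots,n$ arrive in order, and $n$ is unknown. Let $E$ be the finite set of item–agent pairs. An *action* on item $t$ is either the unit vector of a pair containing $t$, or the zero vector. An *allocation* is a sum $x=x_1+\dots+x_n$ of one action per item. For a set $T$ of items, let $x^T=\sum_{t\in T}x_t$, and let $[t]=\{1,\dots,t\}$. Inequalities between vectors are coordinatewise.

The objectives $f=(f_1,\dots,f_k)$ are monotone submodular functions on subsets of $E$ that vanish on the empty set. The welfare objectives of [9], which sum one submodular valuation per agent, are a special case. An algorithm can evaluate the objectives on pairs whose items have arrived.

We evaluate a set function on a nonnegative vector through its support. Each objective is then a *DR function*: a nondecreasing function $h$ with $h(0)=0$ and
$$h(x+z)-h(x)\ \ge\ h(y+z)-h(y)\qquad(0\le x\le y,\ z\ge0).\tag{1}$$
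DR functions are closed under nonnegative combinations, restriction $x\mapsto h(x^T)$, and truncation $\min\{1,h\}$. Telescoping and (1) give
$$h(x^T)\ \ge\ \sum_{t\in T}\big(h(x^{[t]})-h(x^{[t-1]})\big).\tag{2}$$

Let $\mathrm{OPT}_\ell$ be the maximum of $f_\ell$ over allocations. A vector is *achievable* if it is a convex combination of vectors $f(o)$ of allocations $o$. A *policy* $P$ is a randomized online algorithm, and $\mathrm{val}(P)\in\mathbb R^k$ is its vector of expected objective values.

**Definition.** A *menu* of size $m$ is a list of $m$ policies, possibly drawn at random, independently of the input. It is *$c$-competitive* if, for every input, the following holds with probability at least $1/2$ over the draw: for every achievable $v$, some policy $P$ in the list has $\mathrm{val}(P)\ge cv$.

Joining $r$ independent menus raises the probability to $1-2^{-r}$. A fixed menu of size one is $c$-competitive exactly when $\mathrm{val}_\ell\ge c\,\mathrm{OPT}_\ell$ for every $\ell$. This is the criterion of [9] with equal ratios.

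Suppose first that the scale of each coordinate of the target $v$ is known. Greedy on a weighted sum of the normalized objectives obtains half of the target's weighted sum. By the minimax theorem, some distribution over weights then obtains half of every coordinate. Two difficulties remain.

First, this distribution needs a short description. Lemma 2.2 gives one with $O(1/\epsilon^2)$ bits per objective.

Second, each scale can be any power of two, and we can afford only about $k$ guesses per objective. We mark every scale independently with probability about $1/k$. This also marks unboundedly many wrong scales, which distract greedy. We therefore reserve a small share of the items to satisfy marked scales directly, favoring the most recent ones, and we retire each scale once it is satisfied. Lemma 2.3 shows that wrong scales then rarely interfere.

### 2.2 Algorithm for Online Pareto Sets

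Fix $0<\epsilon\le1/100$. We write $\rho=1/2$, so that the proofs can be reused in Section 3. An algorithm is *greedy for $h$ on item $t$* if its action on $t$ maximizes the increase of $h$. Ties are broken by a fixed rule. We begin with the classical analysis of greedy [11], in a form that tolerates arbitrary actions on some items.

**Lemma 2.1.** *(Warmup) Let $h$ be a DR function. If $x$ is built greedily for $h$ on all items of $T$, and arbitrarily elsewhere, then $h(x)\ge\frac12h(o^T)$ for every allocation $o$.*

*Proof.* By (1), the gain on $t\in T$ is at least $h(x+o_t)-h(x)$. All other gains are nonnegative. Hence
$$h(x)\ge\sum_{t\in T}\big(h(x+o_t)-h(x)\big)\ge h(x+o^T)-h(x)\ge h(o^T)-h(x).\qquad\square$$

**Describing the weights.** Multiplicative weights [12] would find a good distribution, but it updates every weight in each of logarithmically many rounds. We use a barrier potential, as in [5], and update a weight only when it may have become inaccurate, as in interior-point methods [16]. The barrier also bounds the number of updates.

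**Lemma 2.2.** *There is a family $\mathcal W_k$ of at most $4^{3k/\epsilon^2}$ finitely supported distributions on $(0,\infty)^k$ with the following property. Suppose that $z\in[0,1]^k$ and $y:(0,\infty)^k\to[0,1]^k$ satisfy $\lambda\cdot y(\lambda)\ge\lambda\cdot z$ for all $\lambda$. Then some $\mu\in\mathcal W_k$ has $\mathbb E_{\lambda\sim\mu}[y_\ell(\lambda)]\ge z_\ell-9\epsilon$ for all $\ell$.*

*Proof.* We construct a piecewise constant path $\lambda(s)$ for $s\in[0,1]$, and let $\mu$ be the law of $\lambda(s)$ for uniform $s$. Define
$$G_\ell(s)=\epsilon+\int_0^s\big(y_\ell(\lambda(u))-z_\ell+8\epsilon\big)\,du .$$
Every coordinate is updated at time $0$. An update of $\ell$ sets $g_\ell$ to the largest number of the form $\epsilon(1+\epsilon)^i$, $i\in\mathbb Z$, that is at most $G_\ell$. It sets $\lambda_\ell=g_\ell^{-2}$ and schedules the next update of $\ell$ after a delay of $\epsilon g_\ell/2$.

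Since $|G_\ell'|\le2$, until the next update we have
$$(1-\epsilon)g_\ell\le G_\ell\le(1+2\epsilon)g_\ell.\tag{3}$$
Thus $\theta_\ell=(g_\ell/G_\ell)^2$ is within $4\epsilon$ of $1$, and $\theta_\ell G'_\ell\ge G'_\ell-8\epsilon=y_\ell-z_\ell$. It follows that
$$\frac d{ds}\sum_\ell\frac1{G_\ell}=-\sum_\ell\lambda_\ell\theta_\ell G_\ell'\le-\lambda\cdot(y(\lambda)-z)\le0 .$$
So $\sum_\ell1/G_\ell\le k/\epsilon$ throughout. In particular the delays are bounded below, and the process reaches time $1$. The inequality $G_\ell(1)>0$ is the claimed guarantee.

It remains to count the possible paths. By (3), each interval between consecutive updates of $\ell$ contributes at least $\epsilon/3$ to $\int_0^1ds/G_\ell$. These $k$ integrals sum to at most $k/\epsilon$, so there are at most $3k/\epsilon^2$ updates after time $0$. Also by (3), each update changes the exponent $i$ by $-2$, $-1$, $0$ or $1$. List these changes chronologically, breaking ties by $\ell$. Earlier changes determine the time and coordinate of the next update, so the list determines the path and where the list ends. Pad all lists to length $\lfloor3k/\epsilon^2\rfloor$, and let $\mathcal W_k$ consist of the distributions they describe. $\square$

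**Guessing the scales.** For each $\ell$, simulate greedy for $f_\ell$ alone on all items. We call this the *reference run* of $\ell$. Let $M_\ell(t)$ be its value after $t$ items, and interpolate $M_\ell$ linearly to real times in $[0,n]$. Lemma 2.1, applied to a prefix of the input, gives
$$f_\ell(o^{[t]})\le2M_\ell(t)\qquad\text{for every allocation $o$ and integer $t$}.\tag{4}$$

A *token* is a pair $(\ell,j)\in[k]\times\mathbb Z$. It represents the guess that the target for $f_\ell$ is about $2^j$. Let $u_\ell$ be the first positive value among $M_\ell(1),M_\ell(2),\dots$, if there is one. A token with $2^j\ge\epsilon u_\ell/(2k)$ is *born* at the first real time at which $M_\ell=\epsilon2^j$, if that time exists. No other token is born, so only finitely many are. We order tokens by birth time, breaking ties by $\ell$, and call later tokens *younger*.

Set
$$\alpha_0=(8/\epsilon)^4,\qquad L=\log_2\alpha_0+2,\qquad\delta=\frac{\epsilon}{kL}.$$
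Each token is *marked* independently with probability $\delta$. A marked token $(\ell,j)$ is *live* from its birth until its *credit* reaches $2^j/\epsilon$. At each real time, the $r$-th youngest live token has *share* $1/(r(r+1))$. Its credit starts at zero and grows at a rate equal to its share times $M'_\ell$. The shares sum to at most $1$. When item $t$ arrives, this process can be computed up to time $t$.

Two properties follow by induction from the youngest token to the oldest.

1. The times at which a token is live depend only on its own mark and on the marks of younger tokens.
2. Adding marks can only enlarge this set of times. Indeed, more live younger tokens mean a smaller share, and hence slower credit.

For a token $p$, let $T_p$ be the set of items $t$ such that $p$ is live at time $t$. Figure 1 defines a random policy. Let $\mathcal W_0$ contain only the trivial distribution.

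> **Random Scale Policy.**
>
> *Drawn once, to define the policy:* the marks, a uniformly random set $I\subseteq[k]$, and a uniformly random $\mu\in\mathcal W_{|I|}$ with coordinates indexed by $I$.
>
> *The policy simulates the reference runs and the tokens. At the start, it chooses one of two modes.*
>
> 1. With probability $\epsilon$, use *service mode*. On item $t$, copy the action of reference run $\ell$ with probability equal to the integral over $[t-1,t]$ of the total share of the tokens of $\ell$. With the remaining probability, leave the item unassigned.
> 2. Otherwise use *greedy mode*. Draw $\lambda\sim\mu$, set $\lambda_\ell=0$ outside $I$, and act greedily for
> $$\Phi_\lambda(x)=\sum_{p=(\ell,j)}\lambda_\ell\min\{1,\ 2^{-j}f_\ell(x^{T_p})\}.$$

Figure 1: A random entry of the menu.

The policy is online, because at time $t$ it can evaluate $\Phi_\lambda$ on any allocation of the first $t$ items.

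For the next two lemmas, fix an input and an allocation $o$ whose values $v_\ell=f_\ell(o)$ satisfy
$$v_\ell\ge\frac{\epsilon}{2k}\,\mathrm{OPT}_\ell\qquad\text{for all }\ell.\tag{5}$$
If $v_\ell>0$, the *true* token of $\ell$ is $(\ell,j_\ell)$, where $v_\ell\le2^{j_\ell}<2v_\ell$. It is born, by (5), $u_\ell\le\mathrm{OPT}_\ell$ and $M_\ell(n)\ge v_\ell/2$. All other tokens that are born are *false*. Item $t$ is *clean* if no false token is live at time $t$. Let $b_\ell(t)=f_\ell(o^{[t]})-f_\ell(o^{[t-1]})$.

**Lemma 2.3.** *With probability at least $(\delta/4)^k$, all true tokens are marked and*
$$\sum_{t\text{ not clean}}b_\ell(t)\le2\epsilon v_\ell\qquad\text{for all }\ell.\tag{6}$$

*Proof.* The *age* of token $(\ell,j)$ at a time $\tau$ after its birth is $M_\ell(\tau)/(\epsilon2^j)\ge1$. Call a false token *crowded* if, at some time when its age is $\alpha$, more than $\alpha^{1/4}$ younger true tokens have been born. This property does not depend on the marks.

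*Few tokens are crowded.* Fix $\ell$. For each birth time $\sigma$ of a true token with $M_\ell(\sigma)>0$, place a point at $\log_2(M_\ell(\sigma)/\epsilon)$. There are at most $k$ points, counted with multiplicity. Suppose that $(\ell,j)$ is crowded at age $\alpha$, and let $d=\lfloor\log_2\alpha\rfloor$. Then $[j,j+d+1)$ contains more than $2^{d/4}$ points. For fixed $d$, each point lies in at most $d+1$ such intervals. So the number of crowded tokens of $\ell$ is at most
$$k\sum_{d\ge0}(d+1)2^{-d/4}=\frac{k}{(1-2^{-1/4})^2}\le40k .$$
Let $\mathcal G$ be the event that every true token is marked and no crowded token is. Then
$$\Pr[\mathcal G]\ge\delta^k(1-\delta)^{40k^2}\ge\delta^ke^{-80\epsilon k/L}\ge(\delta/2)^k .$$
From now on we condition on $\mathcal G$. The marks of the remaining false tokens are still independent.

*False tokens are rarely live.* A false token is live with probability at most $\delta$. We claim that a false token $p$ whose age at time $\tau$ is $\alpha\ge\alpha_0$ satisfies the stronger bound
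$$\Pr[p\text{ is live at }\tau]\le\delta\alpha^{-1/4}.\tag{7}$$

We first note a consequence. At a given time, the ages of the tokens of one objective differ by powers of two. At most $\log_2\alpha_0+1$ of these ages are below $\alpha_0$. Over the others, the sum of $\alpha^{-1/4}$ is at most $\alpha_0^{-1/4}/(1-2^{-1/4})\le1$. Therefore, in any set of false tokens that obey (7), the expected number that are live at any given time is at most $\delta kL=\epsilon$.

We prove (7) by induction from youngest to oldest. Crowded tokens are unmarked, so let $p=(\ell,j)$ be uncrowded. Let $Z(\sigma)$ count the live false tokens younger than $p$ at time $\sigma$. Let $\bar Z$ be the average of $Z$ from the birth of $p$ to $\tau$ with respect to the measure $dM_\ell$, whose total mass on this interval is $(\alpha-1)\epsilon2^j$. By induction, $\mathbb E\bar Z\le\epsilon$. By property 1, $\bar Z$ is independent of the mark of $p$.

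Suppose that $p$ is live at $\tau$. At each time $\sigma$ since its birth, its rank was at most $1+\alpha^{1/4}+Z(\sigma)$, so its share was at least $(2+\alpha^{1/4}+Z(\sigma))^{-2}$. Its credit is still below $2^j/\epsilon$, so Jensen's inequality gives
$$\frac{2^j}{\epsilon}>\frac{(\alpha-1)\epsilon2^j}{(2+\alpha^{1/4}+\bar Z)^2}.$$
Hence $2+\alpha^{1/4}+\bar Z>\epsilon\sqrt{\alpha-1}\ge\epsilon\sqrt\alpha/2\ge4\alpha^{1/4}$, and so $\bar Z>\alpha^{1/4}$. By Markov's inequality, this has probability at most $\alpha^{-1/4}$. The token must also be marked, which independently has probability $\delta$. This proves (7).

*All objectives are protected at once.* Each item fails to be clean with probability at most $\epsilon$. Since $\sum_tb_\ell(t)=v_\ell$, each of the $k$ inequalities in (6) holds with probability at least $1/2$. By property 2, each remains true when marks are removed. Harris's inequality [14] states that, for decreasing events of finitely many independent bits, the probability of the intersection is at least the product of the probabilities. So (6) holds with conditional probability at least $2^{-k}$. $\square$

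Let $K=(8L/\epsilon)\,4^{3/\epsilon^2}$, which depends only on $\epsilon$.

**Lemma 2.4.** *With probability at least $(Kk)^{-k}$, the policy $P$ drawn in Figure 1 satisfies $\mathrm{val}(P)\ge(\rho-25\epsilon)v$.*

*Proof.* Fix marks that satisfy Lemma 2.3. With probability $2^{-k}$, the set $I$ consists exactly of the objectives whose true tokens are live at time $n$. Assume that it does.

By (2), the expected value of $f_\ell$ in service mode is at least the total credit of the tokens of $\ell$. If $\ell\notin I$ and $v_\ell>0$, its true token has collected credit $2^{j_\ell}/\epsilon\ge v_\ell/\epsilon$. Thus $\mathrm{val}_\ell(P)\ge v_\ell$.

For $\ell\in I$, the true token is live on the items $T_\ell=\{t:M_\ell(t)\ge\epsilon2^{j_\ell}\}$. Put
$$h_\ell(x)=\min\{1,2^{-j_\ell}f_\ell(x^{T_\ell})\}.$$
The items outside $T_\ell$ form a prefix. By (4), their increments $b_\ell(t)$ sum to at most $2\epsilon2^{j_\ell}\le4\epsilon v_\ell$. Let $T$ be the set of clean items. By (2) and (6),
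$$h_\ell(o^T)\ge(1-6\epsilon)\,2^{-j_\ell}v_\ell .$$

On a clean item, the terms of $\Phi_\lambda$ that belong to false tokens do not depend on the action. So on $T$, greedy mode is greedy for $\sum_{\ell\in I}\lambda_\ell h_\ell$. Let $x(\lambda)$ be its output with weights $\lambda$. By Lemma 2.1, the hypothesis of Lemma 2.2 holds on the coordinates $I$, with
$$y_\ell(\lambda)=h_\ell(x(\lambda)),\qquad z_\ell=\rho(1-6\epsilon)2^{-j_\ell}v_\ell .$$
With probability at least $4^{-3k/\epsilon^2}$, we draw a distribution $\mu$ that satisfies the conclusion of that lemma. Then every $\ell\in I$ has
$$\mathrm{val}_\ell(P)\ge(1-\epsilon)2^{j_\ell}(z_\ell-9\epsilon)\ge(1-\epsilon)(\rho-24\epsilon)v_\ell\ge(\rho-25\epsilon)v_\ell .$$
The three probabilities multiply to $(\delta/4)^k\,2^{-k}\,4^{-3k/\epsilon^2}=(Kk)^{-k}$. $\square$

We now pass from one allocation to all achievable vectors.

**Lemma 2.5.** *There is a distribution over policies such that every input has a set of at most $(k/\epsilon^2)^k$ vectors, called targets, with two properties:*

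*(a) for each target $u$, the policy satisfies $\mathrm{val}(P)\ge(\rho-26\epsilon)u$ with probability at least $(Kk)^{-k}$;*

*(b) for each achievable $v$, some target $u$ satisfies $u\ge(1-2\epsilon)v$.*

*Proof.* Let $Q=\lceil(k+1)/\epsilon\rceil$. Form a new input by presenting each item $Q$ times in a row. An allocation of the new input is a tuple $(x^{(1)},\dots,x^{(Q)})$ of allocations of the old one. Give it the objective values $\frac1Q\sum_if_\ell(x^{(i)})$. These objectives are monotone submodular and have the same optima as before. Run Figure 1 on the new input, and follow one copy, chosen uniformly at the start. This is a policy for the original input with the same expected values.

Call an achievable $u$ *balanced* if $u_\ell\ge\epsilon\,\mathrm{OPT}_\ell/k$ for all $\ell$. By Carathéodory's theorem, $u=\sum_sp_sf(o^{(s)})$ is a convex combination of at most $k+1$ terms. Use $o^{(s)}$ in $\lceil(1-\epsilon)p_sQ\rceil$ copies. This takes at most $(1-\epsilon)Q+k+1\le Q$ copies. The resulting allocation has value at least $(1-\epsilon)u$, so it satisfies (5). Lemma 2.4 gives (a) for every balanced $u$.

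Cut each interval $[\epsilon\,\mathrm{OPT}_\ell/k,\ \mathrm{OPT}_\ell]$ into at most $\lceil\ln(k/\epsilon)/\epsilon\rceil\le k/\epsilon^2$ pieces whose endpoints differ by a factor of at most $e^\epsilon$. From each product of pieces that contains a balanced vector, choose one such vector as a target. Given an achievable $v$, mix it, with weight $1-\epsilon$, with the value vectors of the $k$ single-objective optima, each with weight $\epsilon/k$. The mixture is balanced. The target in its cell is at least $e^{-\epsilon}(1-\epsilon)v\ge(1-2\epsilon)v$. $\square$

**Theorem 2.6.** *Consider $k$ monotone submodular objectives.*

*(a) For every $\epsilon\in(0,1/2)$, there is a $(1/2-\epsilon)$-competitive menu of size at most $(C_\epsilon k)^k$, where $C_\epsilon=2^{O(1/\epsilon^2)}$.*

*(b) There is an absolute constant $c_0>0$ such that, for all $k$ and $m$, some menu of size $m$ is $c_0\min\{1,m^{1/k}/k\}$-competitive.*

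*Proof.* Let $q\in[k]$, and split the objectives into $\lceil k/q\rceil$ groups of size at most $q$. To draw one entry of the menu, draw a policy from Lemma 2.5 independently for each group. The entry picks a group uniformly at random and follows that group's policy.

There are $J\le(k/\epsilon^2)^k$ ways to choose one target per group. For each choice, all the group policies meet their targets with probability at least $(Kq)^{-k}$. Let $C=4K/\epsilon^2$, and draw $m\ge(Cq)^k$ independent entries. The probability that some choice is missed by every entry is at most
$$J\exp\big(-(4/\epsilon^2)^k\big)\le1/2,$$
because $\ln(2J)\le2k^2/\epsilon^2\le(4/\epsilon^2)^k$. Hence the menu has ratio at least $(\rho-28\epsilon)/\lceil k/q\rceil$.

For (a), take $q=k$ and rescale $\epsilon$. For (b), fix $\epsilon=1/112$, so that the ratio is at least $q/(8k)$. If $m^{1/k}\ge C$, take $q=\min\{k,\lfloor m^{1/k}/C\rfloor\}$. Otherwise use the policy that runs greedy for a uniformly random objective, which has ratio $1/(2k)$. In both cases $c_0=1/(16C)$ suffices. $\square$

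### 2.3 Hardness of Online Pareto Sets

The matching bound needs no complexity assumption. It holds even for $k$ agents with additive values, where objective $\ell$ is the value received by agent $\ell$. The *Nash welfare* of a vector is the geometric mean of its coordinates.

**Theorem 2.7.** *Every $c$-competitive menu for $k$ additive objectives has size $m\ge c^kk!/2$. Consequently*
$$c\le\frac{e\,(2m)^{1/k}}{k}.$$
*This holds even if the menu only needs to contain, with probability $1/2$, a policy whose expected values have $c$ times the optimal Nash welfare. Moreover, for $0<\eta\le1$, every $\frac{1+\eta}{k}$-competitive menu has size at least $\frac12(1+\eta/2)^{\eta k/4}$.*

*Proof.* Let $W$ be large, let $\gamma=1/(W-1)$, and let $\pi$ be a uniformly random permutation of the agents. There are $k$ items. Item $t$ is worth zero to $\pi(1),\dots,\pi(t-1)$ and $W^t$ to every other agent. Giving item $t$ to $\pi(t)$ achieves the vector $v$ with $v_{\pi(t)}=W^t$.

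Fix a policy, and let $p_{t,\ell}$ be the probability that it gives item $t$ to agent $\ell$. These numbers depend only on $\pi(1),\dots,\pi(t-1)$, and their sum over $\ell$ is at most $1$. The items before $t$ are worth at most $\gamma W^t$ in total, so
$$\mathrm{val}_{\pi(t)}/v_{\pi(t)}\le Y_t:=p_{t,\pi(t)}+\gamma .$$
Given its predecessors, $\pi(t)$ is uniform among $k-t+1$ agents. Conditioning successively gives, for every $s\le k$,
$$\mathbb E\prod_{t\le s}Y_t\le\prod_{t\le s}\frac{1+k\gamma}{k-t+1}.\tag{8}$$

If the policy reaches $cv$, or merely $c$ times the Nash welfare of $v$, then $\prod_{t\le k}Y_t\ge c^k$. By (8) and Markov's inequality, this has probability at most $(1+k\gamma)^k/(c^kk!)$. Sum over the entries, average over the draw of the menu, and let $W\to\infty$. We obtain $1/2\le m/(c^kk!)$. The bound on $c$ follows from $k!\ge(k/e)^k$.

For the last claim, take $s=\lceil\eta k/4\rceil$ and $c=(1+\eta)/k$. Reaching $cv$ requires $\prod_{t\le s}Y_t\ge c^s$. For $t\le s$, we have $c(k-t+1)\ge(1+\eta)(1-\eta/4)\ge1+\eta/2$. The same argument gives $1/2\le m(1+\eta/2)^{-s}$. $\square$

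No ratio exceeds $1$. Theorems 2.6(b) and 2.7 therefore show that the optimal ratio is $\Theta(\min\{1,m^{1/k}/k\})$, both for the whole frontier and for Nash welfare.

## 3 Pareto Sets for Online Weighted Matching and Budgeted Allocation

In the *divisible setting*, an action on item $t$ is any nonnegative vector on the pairs containing $t$ whose coordinates sum to at most $1$. The objectives are continuous, concave DR functions on $\mathbb R_{\ge0}^E$. Two examples, with $i$ ranging over the agents, are
$$\sum_i\int_0^\infty\min\Big\{C_i,\sum_{t:\,w_{ti}>\theta}x_{ti}\Big\}\,d\theta\qquad\text{and}\qquad\sum_i\min\Big\{B_i,\sum_tb_{ti}x_{ti}\Big\}.\tag{9}$$
The first is weighted matching with capacities $C_i$ and free disposal [10]. Each objective disposes of items separately, as in the second model of [9]. The second is budgeted allocation [18].

We replace greedy by a discrete form of Patton's algorithm [20]. As before, we need a guarantee that survives arbitrary actions on some items. Fix an integer $N\ge1$, let $\omega=1+1/N$, and define
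$$U_h(y)=\sum_{i=1}^N\omega^i\,i\,h(y/i).$$
The *$N$-step procedure* starts from $y=0$. On each item it adds $N$ actions to $y$, one at a time, and plays their average. Its output is $x=y/N$. It is *greedy for $h$ on item $t$* if each of these $N$ actions maximizes the increase of $U_h$.

**Lemma 3.1.** *Let $h$ be a continuous, concave DR function. If the $N$-step procedure is greedy for $h$ on all items of $T$, then $h(x)\ge(1-\omega^{-N})\,h(o^T)$ for every fractional allocation $o$.*

*Proof.* The function $U=U_h$ is DR. Let $y$ be the final vector. Each of the $N$ steps on an item $t\in T$ gains at least $U(y+o_t)-U(y)$. As in Lemma 2.1, this gives $U(y)\ge N(U(y+o^T)-U(y))$, that is, $\omega U(y)\ge U(y+o^T)$.

Put $H_i=i\,h(y/i)$ and $H_0=0$. We have $i\,h((y+o^T)/i)\ge H_{i-1}+h(o^T)$, by monotonicity for $i=1$ and by concavity for $i>1$. Hence
$$\sum_{i=1}^N\omega^{i+1}H_i\ \ge\ \sum_{i=1}^N\omega^iH_{i-1}+h(o^T)\sum_{i=1}^N\omega^i .$$
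The terms $H_1,\dots,H_{N-1}$ cancel, leaving $\omega^{N+1}Nh(x)\ge N\omega(\omega^N-1)h(o^T)$. $\square$

**Theorem 3.2.** *Consider $k$ objectives in the divisible setting, and let $\epsilon\in(0,1/2)$. A randomized online algorithm maintains at most $(C_\epsilon k)^k$ fractional allocations, where $C_\epsilon=2^{O(1/\epsilon^2)}$, with the following guarantee. On each input, with probability at least $1/2$, for every fractional allocation $o$ one of the maintained allocations $x$ satisfies*
$$f(x)\ge(1-1/e-\epsilon)f(o).$$
*With $m$ fractional allocations, the best possible ratio is $\Theta(\min\{1,m^{1/k}/k\})$.*

*Proof.* Choose $N$ so that $\rho=1-\omega^{-N}\ge1-1/e-\epsilon$. Note that $\rho\ge1/2$ for every $N$. Inequality (2) and Lemma 2.1 use only the DR property, so (4), the token process and Lemma 2.3 are unchanged.

In greedy mode, run the $N$-step procedure for $\Phi_\lambda$. The map $h\mapsto U_h$ is linear, and the terms of false tokens do not depend on the actions on clean items. So on clean items the procedure is greedy for $\sum_{\ell\in I}\lambda_\ell h_\ell$, which is continuous, concave and DR. Using Lemma 3.1 in place of Lemma 2.1 proves Lemma 2.4 with the new $\rho$. The objectives built in Lemma 2.5 are also continuous, concave and DR. Thus that lemma and Theorem 2.6 follow as before.

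Finally, replace each policy in the menu by its expected action on each item. This can be computed online, and by concavity it lowers no objective. Rescaling $\epsilon$ proves both positive claims. The proof of Theorem 2.7 applies with $p_{t,\ell}$ read as the allocated fraction. $\square$

**Corollary 3.3.** *Suppose that items are indivisible and each objective has one of the forms (9). Suppose that all capacities are at least $1/\gamma$ and all bids are at most $\gamma$ times the corresponding budget, where $\gamma<1/4$. Then a menu of size at most $(C_\epsilon k)^k$ is $(1-2\sqrt\gamma)(1-1/e-\epsilon)$-competitive.*

*Proof.* Round each fractional allocation of Theorem 3.2 independently across items. Each minimum in (9) becomes $\min\{B,X\}$, where $X=\sum_tX_t$ and the $X_t\in[0,\gamma B]$ are independent. It suffices to show that $\mathbb E\min\{B,X\}\ge(1-2\sqrt\gamma)\min\{B,\mathbb EX\}$.

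By scaling the $X_t$ down, we may assume that $\mathbb EX\le B$. Then $\mathbb E(X-B)_+\le\sqrt{\operatorname{Var}X}\le B\sqrt\gamma$. Also,
$$\min\{B,X\}\ge X\Big(1-\frac{(X-B)_+}B\Big)\ge\sum_tX_t\Big(1-\gamma-\frac{(X-X_t-B)_+}B\Big).$$
Since $X_t$ is independent of $X-X_t$, the expectation is at least $(1-\gamma-\sqrt\gamma)\,\mathbb EX$. $\square$

## 4 Deterministic Online Pareto Sets

We return to indivisible items and arbitrary monotone submodular objectives. We now ask for a list of integral allocations that approximates every integral allocation, with no expectations. Assume that, on allocations, all nonzero objective values lie in a known range $[1,R]$ with $R\ge2$.

Some dependence on $R$ is necessary, even offline. Fix a ratio $c>0$ and a number $W>\max\{1,1/c\}$. Consider a single item whose nonzero actions have values $(W^{i_1},\dots,W^{i_k})$, for all nonnegative integers $i_1,\dots,i_k$ with sum $\lfloor\log_WR\rfloor$. None of these vectors dominates $c$ times another. For fixed $k$ and $c$, the list therefore needs $\Omega(\log^{k-1}R)$ allocations.

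**Theorem 4.1.** *Under the assumptions above, for every $\epsilon\in(0,1/2)$, a deterministic online algorithm maintains $2^{\mathrm{poly}(k/\epsilon)}(1+\lceil\log_2R\rceil)^k$ integral allocations with the following property. For every allocation $o$, one of them, $x$, satisfies $f(x)\ge(1/2-\epsilon)f(o)$.*

The algorithm runs all programs of a fixed length in a small instruction set. We control small gains by Blackwell's approachability argument [6]. A large gain is requested by its approximate value, so that no program has to name an item.

*Proof.* Enumerate the exponents $j_\ell\in\{0,\dots,\lceil\log_2R\rceil\}$, and put $h_\ell=\min\{1,2^{-j_\ell}f_\ell\}$. Set
$$\beta=\frac{\epsilon^2}{126k},\qquad\eta=\beta^3,\qquad\xi=\frac{\beta\eta}k .$$
The *gain* of an action $a$ on item $t$ is the vector $g_t(a)=h(x^{[t-1]}+a)-h(x^{[t-1]})$. The action is *small* if $\|g_t(a)\|_1\le\eta$. The zero action is always small.

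An *instruction* is a triple $(\lambda,w,r)$. The entries of $\lambda\in(0,2]^k$ are multiples of $\beta$, and the entries of $w\in[0,1]^k$ are multiples of $\xi$. The count $r$ is either $\infty$ or a positive integer at most $k/\xi+1$. A *program* is a sequence of $\lfloor3k/\eta\rfloor$ instructions. Each instruction governs one phase, as in Figure 2. A program that runs out of instructions leaves all later items unassigned.

> **Phase with instruction $(\lambda,w,r)$.**
>
> Call item $t$ an *offer* if some action $a$ has $g_t(a)\ge w$. For each arriving item:
>
> 1. If it is the $r$-th offer of this phase, take such an action and end the phase.
> 2. Otherwise take a small action that maximizes $\lambda\cdot g_t(a)$. End the phase if its total gain now has $\ell_1$-norm at least $\eta$.

Figure 2: One phase of a program.

There are $2^{\mathrm{poly}(k/\epsilon)}$ programs, and we run each of them for each choice of exponents. Fix $o$, and take $j_\ell=\lceil\log_2f_\ell(o)\rceil$ whenever $f_\ell(o)>0$. For these objectives $h_\ell(o)=2^{-j_\ell}f_\ell(o)>1/2$. So it suffices to find a program with $2h_\ell(x)\ge h_\ell(o)-\epsilon$ for all $\ell$.

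Define
$$b_t=h(x^{[t-1]}+o^{[t]})-h(x^{[t-1]}+o^{[t-1]}).$$
Whatever actions are taken, (1) implies
$$0\le b_t\le g_t(o_t),\qquad h(o)-h(x)\le\sum_tb_t\le h(o).\tag{10}$$
The *deficit* after item $t$ is $\big(\sum_{s\le t}b_s-h(x^{[t]})\big)_+\in[0,1]^k$. By (10), it suffices to make the final deficit at most $\epsilon$ in Euclidean norm.

*Choosing an instruction.* Let $D$ be the deficit at the start of a phase. Let $\lambda_\ell$ be the smallest positive multiple of $\beta$ that is at least $D_\ell$. Consider a trial of the phase with these weights and $r=\infty$. If $o_t$ is small on every item of the trial, keep this instruction.

Otherwise let $t^*$ be the first item of the trial on which $o_t$ is not small. Obtain $w$ by rounding $g_{t^*}(o_{t^*})$ down to multiples of $\xi$. Then $t^*$ is an offer, and $\|w\|_1\ge\eta-k\xi\ge\eta/2$. Let $t'$ be the first offer of the trial for which $t'=t^*$ or $\|b_{t'}\|_1\le\xi$. By (10), at most $k/\xi$ offers precede it, so we can choose $r$ to end the phase at $t'$. In either case, $b_{t'}$ exceeds the gain on $t'$ by at most $\xi$ in each coordinate.

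Every completed phase gains at least $\eta/2$ in $\ell_1$-norm, and $\|h(x)\|_1\le k$. Thus there are at most $2k/\eta+1\le3k/\eta$ phases, and our instructions fit in a program.

*Bounding the deficit.* Consider the items of one phase that are handled by step 2. Let $A$ be their total gain and let $B$ be the sum of their vectors $b_t$. On these items $o_t$ is small, so $\lambda\cdot B\le\lambda\cdot A$ by (10). Also $\|A\|_1\le2\eta$. Since $\max\{\beta,D_\ell\}\le\lambda_\ell\le D_\ell+\beta\le2$, we obtain
$$\|B\|_1\le4\eta/\beta,\qquad D\cdot(B-A)\le\beta\|A\|_1\le2\beta\eta .$$
After these items, the squared norm of the deficit is at most
$$\|D+B-A\|_2^2\le\|D\|_2^2+4\beta\eta+(6\eta/\beta)^2=\|D\|_2^2+40\beta\eta .$$
An item handled by step 1 raises each coordinate of the deficit by at most $\xi$. The coordinates stay in $[0,1]$, so it raises the squared norm by at most $2k\xi=2\beta\eta$. Summing over the phases, the final squared norm is at most $42\beta\eta\cdot3k/\eta=\epsilon^2$. $\square$

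## 5 Conclusions

For $k$ submodular objectives evaluated in expectation, a menu of $m$ online algorithms has optimal ratio $\Theta(\min\{1,m^{1/k}/k\})$. About $k\log_2k$ bits separate the $1/(k+1)$ guarantee of one algorithm from the single-objective guarantee on the entire Pareto frontier.

Three questions remain open. We have not optimized the dependence on $\epsilon$, and the constants in our bounds are large. The exact ratio of a very small menu, such as two policies for two objectives, is unknown. For deterministic integral Pareto sets, a factor of $\log R$ separates our online bound from the offline lower bound.
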